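\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Nb}{\overline{\mathcal{N}}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dist}{dist}

\title{Graph Expansion and the Switching Gain of Feedthrough Filters
for Distributed Average Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether exact distributed average tracking of Lipschitz-type
systems is possible with a switching gain that does not depend on the network.
The references lie in a fixed ball of $\R^n$ and share an unknown nonlinearity.
Each estimate is the local reference plus a filter state, driven by an arbitrary
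time-invariant, locally bounded, measurable function of neighboring states.
Exactness means that zero error persists along all Filippov solutions. Three
results are obtained. First, on large connected undirected graphs of bounded
degree, with $N$ nodes and isoperimetric number $\iota$, every exact filter has a
jump of order at least $\min\{1/\iota,N^{1-1/n}\}$. The bound is $1/\iota$ if the
filter is continuous in the references. Second, edge coupling attains the order
$1/\iota$. For $n\ge2$ and bounded degrees, a network-independent gain therefore
exists if and only if the graphs are expanders. Third, a filter of the same order
without reference feedthrough is shown to escape the bound on every connected
graph.
\end{abstract}

\section{Introduction}
In distributed average tracking (DAT), a network has to follow the average of
time-varying signals, each known to a single agent \cite{Kia}. Chen, Cao and Ren
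\cite{Chen} obtained zero error by placing a signum function on every edge, and
\cite{Edge} extended the design to general linear dynamics. These filters have
\emph{reference feedthrough}: the estimate is the local reference plus a filter
state. Their switching gains, which set the amplitude of chattering, are required
to grow with the number of agents. Sharper conditions for edge coupling, in terms
of graph cuts, appear in \cite{TV,Coraggio}.

Zhao and Liu \cite{ZL} considered references with a common Lipschitz-type
nonlinearity; see \cite{Ghapani} for second-order agents. They used one switching
term per node, with a state-dependent gain. Their gain condition involves the
Lipschitz constant and a Riccati solution, but nothing about the network. That
filter does not track the average in general (Remark \ref{rem:source}). It does,
however, raise a natural question. \emph{Can any filter of this form track the
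average exactly with a network-independent gain, and how large must the gain be
otherwise?}

Earlier results do not settle this. The cut conditions of \cite{TV,Coraggio}
concern one prescribed coupling, as does the drift of node-wise signum protocols
observed in \cite{Wei}. Limitations of whole classes of algorithms are known for
the convergence time of smooth static averaging \cite{OT} and for linear
consensus, where expanders also arise \cite{Tegling}. Designs with adaptive
gains, time-varying gains or additional states \cite{Edge,Funnel,REDCHO} are of a
different form and are not covered here. To our knowledge, no gain bound that
grows with the network has been proved for arbitrary discontinuous couplings.

This paper makes three contributions. First, Theorem \ref{th:lower} gives a lower
bound for all time-invariant, locally bounded, measurable couplings that preserve
zero error. They may differ from node to node and may be designed for the given
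graph. Second, on bounded-degree graphs, edge coupling is shown to be optimal in
order among couplings continuous in the references. It is optimal among all
couplings when $1/\iota=O(N^{1-1/n})$. For $n\ge2$ the question thus has a
positive answer precisely on expanders. Third, Theorem \ref{th:free} shows that
the feedthrough hypothesis cannot be removed.

\emph{Notations}: $\|\cdot\|$ is the Euclidean norm, and $h(z)=z/\|z\|$ with
$h(0)=0$. For a stacked vector $v=(v_1,\dots,v_N)$, let
$\bar v=\frac1N\sum_iv_i$ and $\Pi v=v-\one\otimes\bar v$. The zero-sum subspace
is $H=\{v\in\R^{mN}:\bar v=0\}$. A set is \emph{residual} if it contains a
countable intersection of dense open sets.

\section{Preliminaries}
\subsection{Graph theory}
\begin{assumption}\label{as:graph}
The graph $\mathcal G=(\mathcal V,\mathcal E)$ is a connected undirected graph on
$N\ge2$ nodes.
\end{assumption}
Let $\mathcal N_i$ be the set of neighbors of $i$, let
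$\Nb_i=\mathcal N_i\cup\{i\}$, and let $d=\max_i|\Nb_i|$. Nodes $k,l$ are
\emph{remote} if $\Nb_k\cap\Nb_l=\emptyset$. For $S\subset\mathcal V$, let
$\mathcal E(S)$ be the set of edges between $S$ and its complement, and
$\partial S$ the set of all their endpoints. The isoperimetric number is
\[
\iota=\min_{1\le|S|\le N/2}|\mathcal E(S)|/|S|.
\]
A family of graphs with bounded degrees is an \emph{expander family} if
$\inf\iota>0$. The next inequality is standard.

\begin{lemma}\label{le:cut}
For $y_1,\dots,y_N\in\R^m$, one has
$\sum_i\|y_i-\bar y\|\le\frac2\iota\sum_{\{i,j\}\in\mathcal E}\|y_i-y_j\|$.
\end{lemma}
\textbf{Proof}: The left side is at most $\frac2N\sum_{i<j}\|y_i-y_j\|$. For the
indicator of a set $S$, this sum is $2|S|(N-|S|)/N\le2|\mathcal E(S)|/\iota$.
Integrating over level sets bounds the sum for scalars. Averaging over
one-dimensional projections bounds it for vectors. \hfill$\square$

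\subsection{Filippov solutions}
Let $\Phi$ be a locally bounded measurable map between Euclidean spaces. Its
Filippov set $F(x)$ is the intersection, over $\delta>0$, of the closed convex
hulls of the essential range of $\Phi$ on the $\delta$-ball about $x$. The map $F$
is locally bounded, has closed graph, and has nonempty compact convex values. A
differential inclusion whose right side has these properties near a point has a
local solution from that point \cite{Filippov}. These properties also imply that
$\{x:\dist(v,F(x))\le\delta\}$ is closed for all $v$ and $\delta$.

\begin{lemma}\label{le:random}
One has $u\in F(x)$ if and only if there are random vectors $X^j$ with densities
such that $X^j\to x$ uniformly and $\mathbb E\Phi(X^j)\to u$.
\end{lemma}
\textbf{Proof}: Fix a ball about $x$. The means $\mathbb E\Phi(X)$, for $X$ with a
density supported in the ball, form a convex set with support function
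$\lambda\mapsto\operatorname{ess\,sup}\lambda^T\Phi$. Its closure is therefore the
closed convex hull of the essential range. Now shrink the ball. \hfill$\square$

We say that such a sequence $X^j$ \emph{realizes} $u$.

\section{Main results}
\subsection{A lower bound for filters with feedthrough}
As in \cite{ZL}, the references $r_i\in\R^n$ satisfy
\begin{equation}\label{eq:ref}
\dot r_i=Ar_i+Bf(r_i,t),\qquad i=1,\dots,N.
\end{equation}
Fix $\gamma,\rho>0$ and $0<D\le\gamma\rho$. Let $\mathcal B$ be the open ball of
radius $\rho$ about the origin of $\R^n$.

\begin{assumption}\label{as:AB}
The matrix $B\in\R^{n\times m}$ has full column rank, and the pair $(A,B)$ is
stabilizable.
\end{assumption}
\begin{assumption}\label{as:f}
The unknown function $f$ is measurable in $t$ and $\gamma$-Lipschitz in its first
argument, with $f(0,t)=0$ and $\|f\|\le D$ on $\mathcal B$.
\end{assumption}
For $D=\gamma\rho$ the last condition is automatic, and Assumption \ref{as:f} is
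the Lipschitz-type condition of \cite{ZL}. Consider the filters
\begin{equation}\label{eq:filter}
p_i=s_i+r_i,\qquad \dot s_i=As_i+Bw_i,\qquad
w_i=\Phi_i\big((r_j,p_j)_{j\in\Nb_i}\big),
\end{equation}
where each $\Phi_i$ is locally bounded and measurable. We call
$\Phi=(\Phi_1,\dots,\Phi_N)$ a \emph{law}. In \cite{ZL}, a separate controller
makes physical agent $i$ follow $p_i$, so only the filter is studied here.

Let $x=(r,p)\in\R^{2nN}$, and let $F(x)$ be the Filippov set of $\Phi$. The closed
loop consists of \eqref{eq:ref} and
\begin{equation}\label{eq:loop}
\dot p_i=Ap_i+B\big(f(r_i,t)+w_i\big),\qquad w\in F(x).
\end{equation}
The \emph{consensus states} and the \emph{tracking states} are, respectively,
\[
\mathcal C=\{(r,\one\otimes q):r\in\R^{nN},\ q\in\R^n\},\qquad
\mathcal T=\{(r,\one\otimes\bar r):r\in\mathcal B^N\}.
\]

\begin{definition}\label{def}
A law is \emph{exact} if, for every $f$ in Assumption \ref{as:f}, every solution
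starting in $\mathcal T$ remains in $\mathcal T$ while all references remain in
$\mathcal B$. Its \emph{switching gain} is the largest jump at a tracking state:
\[
J=\sup\{\|u_i-v_i\|:\ x\in\mathcal T,\ u,v\in F(x),\ i\in\mathcal V\}.
\]
A law is \emph{continuous in the references} if
$\Phi(r,p)-\Phi(r',p)\to0$ as $r-r'\to0$, uniformly on bounded sets.
\end{definition}
Lyapunov stability of the tracking error implies exactness. Continuous terms,
however large, do not contribute to $J$. Since $J\le2\sup_{i,x}\|\Phi_i(x)\|$, a
lower bound on $J$ also bounds the amplitude of the law.

\begin{remark}\label{rem:source}
The robust filter of \cite{ZL} is \eqref{eq:filter} with
\[
w_i=K(p_i-r_i)+\alpha(\|r_i\|+\beta)\,
h\Big(\sum_{j\in\mathcal N_i}K(p_i-p_j)\Big),
\]
where $K$ is a Riccati gain. It is continuous in the references. Take $N=2$,
$A=0$, $B=1$, $K=-1$, $f=0$, $r_1=0$ and $r_2>2\alpha\beta$. Then
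$|\dot p_1+p_1|\le\alpha\beta$, so $\limsup|p_1|\le\alpha\beta<\bar r$. The same
holds with the boundary layer of \cite{ZL}. Hence Theorems 1 and 3 of that
preprint fail as stated. Their proofs infer that the switching term tends to zero
because its argument does.
\end{remark}

\begin{theorem}\label{th:lower}
Let Assumptions \ref{as:graph}--\ref{as:f} hold and let $N\ge2d^2$. For every
exact law and every $S\subset\mathcal V$ with $1\le|S|\le N/2$,
\begin{equation}\label{eq:lower}
J\ge\min\left\{\frac{D|S|}{2(|\partial S|+2d)},\
\frac{\gamma\rho N^{1-1/n}}{80d}\right\}.
\end{equation}
If the law is continuous in the references, the second term can be omitted.
\end{theorem}

The proof pastes together two correct behaviors along the cut, a device familiar
from lower bounds in distributed computing \cite{GS}. When $J$ is small, this
produces an input in $F(x)$ that would move the common estimate away from the
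average. Such an input need not generate a solution, because $F$ may collapse as
soon as the state leaves $\mathcal T$. We therefore work with the inputs that
persist at all nearby consensus states:
\[
F^-(x)=\{v:\ \dist(v,F(x'))\to0\text{ as }x'\to x\text{ in }\mathcal C\}.
\]
This is a compact convex subset of $F(x)$, possibly empty.

The next lemma shows that locality confines the collapse to two neighborhoods.
Its use of Baire category follows the idea of Fort's generic continuity theorem
\cite{Fort}. That theorem does not suffice here, since $\mathcal T$ is nowhere
dense in $\mathcal C$.

\begin{lemma}\label{le:baire}
Let $\mathcal T_0\subset\mathcal T$ be nonempty and relatively open, let
$u\in\R^{mN}$ and $\mathcal I\subset\mathcal V$, and let $k,l$ be remote. Suppose
that for every $x\in\mathcal T_0$ some element of $F(x)$ agrees with $u$ on
$\mathcal I$. Then, for a residual set of $x\in\mathcal T_0$, some element of
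$F^-(x)$ agrees with $u$ on $\mathcal I\setminus(\Nb_k\cup\Nb_l)$.
\end{lemma}
\textbf{Proof}: Let $\mathcal U$ be the affine space of vectors that agree with
$u$ on $\mathcal I\setminus(\Nb_k\cup\Nb_l)$, and let $\mathcal U_0$ be a
countable dense subset of it. Call $x\in\mathcal T_0$ \emph{$\delta$-good} if there
is $v\in\mathcal U$ with $\dist(v,F(x'))\le\delta$ for all $x'$ in a neighborhood
of $x$ in $\mathcal C$. The $\delta$-good states form an open set. If $x$ is
$1/j$-good for every $j$, the corresponding vectors are bounded, and any limit
point lies in $\mathcal U\cap F^-(x)$. It thus suffices to find a $\delta$-good
state in each nonempty open $O\subset\mathcal T_0$.

First, fix $x\in O$ and vary two references. Write $x[a,b]$ for the state
obtained by adding $a$ to $r_k$ and $b$ to $r_l$, with $p$ unchanged. Choose an
open ball $I_0\subset\R^n$ about the origin such that $x[a,-a]\in O$ for
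$a\in I_0$. Let $X^j$ realize an element of $F(x)$ that agrees with $u$ on
$\mathcal I$. Along a diagonal subsequence,
\[
v(a,b)=\lim_j\mathbb E\Phi(X^j[a,b])
\]
exists for all rational $a,b\in I_0$, and it lies in $F(x[a,b])$ by Lemma
\ref{le:random}. By locality, its components in $\Nb_k$ depend only on $a$, those
in $\Nb_l$ depend only on $b$, and the others are constant. In particular,
$v(a,b)\in\mathcal U$.

Partition the rational points of $I_0$ into finitely many classes, on each of which
the $\Nb_k$-block varies by at most $\delta/4$. A finite union of nowhere dense
sets is nowhere dense, so one class is dense in some open ball $I\subset I_0$.
Likewise, one such class for the $\Nb_l$-block is dense in some open ball
$I'\subset-I$. Hence a single $v\in\mathcal U_0$ satisfies
\begin{equation}\label{eq:slice}
\dist\big(v,F(x[a,b])\big)\le\delta
\end{equation}
on a dense subset of $I\times I'$, and by closedness on all of $I\times I'$. This
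product contains a pair $(a,-a)$, for which $x[a,-a]\in O$.

Second, vary the other coordinates. Write a consensus state as $(y,r_k,r_l)$,
where $y$ collects $q$ and the remaining references. The projection $Y$ of $O$
onto $y$ is nonempty and open. Fix a countable base of open sets of $\R^{2n}$. By
\eqref{eq:slice}, for each $y\in Y$ there are $v\in\mathcal U_0$ and a basic set
$W$ such that $\{y\}\times W$ meets $O$ and $\dist(v,F)\le\delta$ on
$\{y\}\times W$. There are only countably many pairs $(v,W)$. By Baire's theorem,
one pair works for a set of $y$ that is dense in some open ball $Y'$. By
closedness, $\dist(v,F)\le\delta$ on $Y'\times W$. This set is open in
$\mathcal C$ and meets $O$, so $O$ contains a $\delta$-good state.
\hfill$\square$

\medskip\noindent
\textbf{Proof of Theorem \ref{th:lower}}: Put
\[
\ell=\rho N^{-1/n}/10,\qquad \kappa=\min\{D,\gamma\ell\},\qquad
Z=\{z\in H:\max_i\|z_i\|\le\kappa\}.
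\]
Since $|S|/(|\partial S|+2d)\le N/(4d)$, the inequality $J\ge\kappa N/(8d)$
already implies \eqref{eq:lower}. It is therefore enough to prove
\begin{equation}\label{eq:goal}
J\ge D|S|/(|\partial S|+2d)
\end{equation}
when either $J<\kappa N/(8d)$ or the law is continuous in the references. This
takes five steps.

\emph{First, exactness forces certain inputs into $F$.} Fix unit vectors
$\nu\in\R^n$ and $\theta\in\R^m$. Let $\Omega\subset\mathcal B^N$ be the open set
defined by
\[
\|r_i-\tfrac34\rho\nu\|<\tfrac\rho4\ \ (i\in S),\qquad
\|r_i+\tfrac34\rho\nu\|<\tfrac\rho4\ \ (i\notin S),\qquad
\|r_i-r_j\|>2\ell\ \ (i\ne j).
\]
It is nonempty: by comparing volumes, a maximal $\rho N^{-1/n}/4$-separated subset
of a ball of radius $\rho/4$ has at least $N$ points. Let $\mathcal T_0$ be the
set of tracking states with $r\in\Omega$.

Let $x\in\mathcal T_0$ and let $f$ be time-invariant. A solution from $x$ stays in
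$\mathcal T$ for a short time. As $B$ is injective, its input is
$-\Pi(f(r_i(t)))_i$ for almost all such $t$. Since $F$ has closed graph,
\begin{equation}\label{eq:needed}
-\Pi(f(r_i))_i\in F(x).
\end{equation}
For $z\in Z$ and sufficiently small balls $B_i$ about the points $r_i$, take
\begin{equation}\label{eq:bump}
f(a)=-\sum_iz_i\max\{0,\,1-\dist(a,B_i)/\ell\}.
\end{equation}
The summands have disjoint supports that avoid the origin, so $f$ satisfies
Assumption \ref{as:f}. It equals $-z_i$ near $r_i$. Thus $Z\subset F(x)$.

Next, take $f(a)$ to be $\mp\theta$ times the truncation of $\gamma\nu^Ta$ to
$[-D/2,D/2]$. Because $|\nu^Tr_i|>\rho/2$ and $D\le\gamma\rho$, \eqref{eq:needed}
gives $\pm\zeta\in F(x)$, where
\[
\zeta_i=\frac{N-|S|}{N}D\theta\ \ (i\in S),\qquad
\zeta_i=-\frac{|S|}{N}D\theta\ \ (i\notin S).
\]

\emph{Second, two of these inputs are pasted together.} Let $u$ equal $\zeta$ on
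$S$ and $-\zeta$ elsewhere. Then
\begin{equation}\label{eq:sum}
\theta^T\sum_iu_i=2D|S|(N-|S|)/N\ge D|S|.
\end{equation}
For $x\in\mathcal T_0$, take independent sequences realizing $\zeta$ and $-\zeta$.
Form a third sequence by taking $(r_i,p_i)$ from the first if $i\in S$, and from
the second otherwise. Its members have densities and converge uniformly to $x$. A
node outside $\partial S$ sees only one of the two sequences. Passing to a
subsequence gives an element of $F(x)$ that agrees with $u$ outside $\partial S$.

At most $d^2$ nodes lie within distance two of a given node, so there are at least
$N^2/2$ ordered remote pairs. Apply Lemma \ref{le:baire} to each pair, both for
$u$ and for every $z$ in a countable dense subset $Z_0$ of $Z$. By Baire's
theorem, all the conclusions hold at some $x\in\mathcal T_0$. This $x$ is fixed
from now on.

\emph{Third, $\Pi F^-(x)$ is a neighborhood of $0$ in $H$.} Suppose that
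$\tau=8dJ/(\kappa N)<1$. For $z\in Z_0$ and each remote pair $k,l$, choose a
vector of $F^-(x)$ that agrees with $z$ outside $\Nb_k\cup\Nb_l$. This vector and
$z$ both lie in $F(x)$, so their other components differ by at most $J$. Let
$v\in F^-(x)$ be the average of these vectors over all ordered remote pairs. A
given node lies in $\Nb_k\cup\Nb_l$ for at most $2dN$ pairs. Hence
$\|v_i-z_i\|\le4dJ/N$ for all $i$, and $z-\Pi v\in\tau Z$. By compactness,
$Z\subset\Pi F^-(x)+\tau Z$. Comparing support functions gives
$(1-\tau)Z\subset\Pi F^-(x)$.

Suppose instead that the law is continuous in the references. Given a consensus
state $x'=(r',\one\otimes q')$ near $x$, add $q'-\bar r'$ to every reference. This
gives a state $x''\in\mathcal T_0$ with the same $p$. The Hausdorff distance
between $F(x')$ and $F(x'')\supset Z$ tends to zero as $x'\to x$. Hence
$Z\subset F^-(x)$.

\emph{Fourth, $F^-(x)\subset H$.} Suppose that $v\in F^-(x)$ and $\bar v\ne0$.
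Choose $v^0\in F^-(x)$ with $\Pi v^0=0$. The mean vanishes at no more than one
point of the segment from $v^0$ to $v$. Replacing $v$ by a point of this segment
near $v^0$, we may assume that $z=\Pi v$ lies in $Z$ and in the interior of
$\Pi F^-(x)$ relative to $H$.

Choose finitely many $v^j\in F^-(x)$ such that $z$ is interior to the convex hull
of the $\Pi v^j$. After contracting them toward $v$, we also have
$\|v^j-v\|\le\|\bar v\|/4$. As $x'\to x$ in $\mathcal C$, the set $F(x')$ contains
points tending to each $v^j$, and the convex hull of their projections eventually
contains $z$. Therefore
\[
\Gamma(x')=\{\bar w:\ w\in F(x'),\ \Pi w=z,\ \|\bar w-\bar v\|\le\|\bar v\|/2\}
\]
is nonempty for all consensus states $x'$ near $x$. The map $\Gamma$ is bounded,
with closed graph and compact convex values.

Let $r(t)$ be generated by \eqref{eq:bump} for this $z$, so that $f(r_i(t))=-z_i$
for small $t$. Let $q$ be a local solution of
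\[
\dot q\in Aq+B\,\Gamma(r(t),\one\otimes q),\qquad q(0)=\bar r(0).
\]
Then $p=\one\otimes q$ solves \eqref{eq:loop} from $x$, with input
$w=z+\one\otimes\bar w$. The error $e=q-\bar r$ satisfies $\dot e=Ae+B\bar w$,
where $B\bar w\ne0$ almost everywhere. It cannot remain zero, which contradicts
exactness.

\emph{Fifth, the pasted input gives the bound.} By the second step, some
$v\in F^-(x)$ agrees with $u$ outside a set of at most $|\partial S|+2d$ nodes. On
that set $\|v_i-u_i\|\le J$, because $u_i$ is a component of $\zeta$ or of
$-\zeta$, and both lie in $F(x)$. The fourth step and \eqref{eq:sum} give
\[
0=\theta^T\sum_iv_i\ge D|S|-J(|\partial S|+2d),
\]
which is \eqref{eq:goal}. \hfill$\square$

\subsection{Edge coupling and the least gain}
The matching design is the edge coupling of \cite{Chen,Edge}, with the feedback
$K(p_i-r_i)$ of \cite{ZL} and a cut condition of the kind used in
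\cite{TV,Coraggio}. Its short analysis is included for completeness.

\medskip\noindent\textbf{Algorithm 1:}
\begin{enumerate}
\item Pick $Q>0$ and let $P>0$ solve $PA+A^TP-PBB^TP+Q=0$. Set $K=-B^TP$ and
$G=D+\|K\|\rho$.
\item In \eqref{eq:filter}, use
$w_i=K(p_i-r_i)+\frac{2G}{\iota}\sum_{j\in\mathcal N_i}h(K(p_i-p_j))$.
\end{enumerate}
Write $A_K=A+BK$, $C=B^TP$, $\eta=\lambda_{\min}(Q)/\lambda_{\max}(P)$ and
$g_i=f(r_i,t)-Kr_i$. For references in $\mathcal B$,
\begin{equation}\label{eq:basic}
PA_K+A_K^TP\le-\eta P,\qquad \dot r_i=A_Kr_i+Bg_i,\qquad \|g_i\|\le G.
\end{equation}

\begin{theorem}\label{th:edge}
Under Assumptions \ref{as:graph}--\ref{as:f}, the law of Algorithm 1 is exact and
continuous in the references, and $J\le4dG/\iota$. If the references remain in
$\mathcal B$, then $p_i-\bar r\to0$ exponentially from every initial filter state.
\end{theorem}
\textbf{Proof}: Continuity and the bound on $J$ are immediate. Let
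$e_i=p_i-\bar r$, $y_i=Ce_i$ and $V=\sum_ie_i^TPe_i$. By \eqref{eq:basic} and
Lemma \ref{le:cut},
\[
\dot V\le-\eta V+2\sum_i(y_i-\bar y)^Tg_i
-\frac{4G}{\iota}\sum_{\{i,j\}\in\mathcal E}\|y_i-y_j\|\le-\eta V.
\]
This gives both exactness and convergence. \hfill$\square$

\begin{corollary}\label{cor}
Fix $A,B,\gamma,\rho,D$ as in Assumptions \ref{as:AB} and \ref{as:f}. Consider a
sequence of connected undirected graphs with bounded degrees and $N\to\infty$. Let
$J^*$ be the infimum of $J$ over all exact laws, and $J_c^*$ the infimum over
those continuous in the references. Then:
\begin{enumerate}
\item $J_c^*=\Theta(1/\iota)$.
\item If $1/\iota=O(N^{1-1/n})$, then $J^*=\Theta(1/\iota)$.
\item If $n\ge2$, then $J^*$ is bounded if and only if the graphs form an expander
family.
\end{enumerate}
\end{corollary}
\textbf{Proof}: Let $S$ attain $\iota$. Since
$|\partial S|+2d\le2(d+1)|\mathcal E(S)|$, the first term in \eqref{eq:lower} is
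at least $D/(4(d+1)\iota)$. The second term tends to infinity when $n\ge2$. Now
combine Theorems \ref{th:lower} and \ref{th:edge}. \hfill$\square$

For example, $J_c^*=\Theta(N)$ on rings. On the $k$-dimensional torus with equal
sides, $J^*=\Theta(N^{1/k})$ for fixed $k,n\ge2$.

\begin{remark}
If only the bound $D$ on the reference inputs is known, as in \cite{Chen,Edge},
the law must be exact for every $\gamma$. The second term in \eqref{eq:lower} then
disappears. On bounded-degree graphs, the least gain over all laws is then
$\Theta(1/\iota)$ for every $n\ge1$.
\end{remark}

\begin{remark}
Corollary \ref{cor} remains true if agents may use all states within a fixed
number $k$ of hops. Apply Theorem \ref{th:lower} to the $k$th power of
$\mathcal G$. There, closed neighborhoods have at most $d^k$ nodes, and the
boundary of $S$ has at most $d^k|\partial S|$ nodes.
\end{remark}

\subsection{A filter without feedthrough}
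Theorem \ref{th:lower} is not a consequence of locality and limited memory alone.
To show this, replace $p_i=s_i+r_i$ in \eqref{eq:filter} by $p_i=s_i$, and keep
Definition \ref{def}. With $w_i=Kp_i+v_i$, the filter is
\begin{equation}\label{eq:free}
\dot p_i=A_Kp_i+Bv_i.
\end{equation}
The design below gives one node the weight $-1$ and the others positive weights
of total $1$. The weighted sum of the estimates is then a disagreement variable.
It serves as the first state of a super-twisting loop \cite{Levant}.

\medskip\noindent\textbf{Algorithm 2:}
\begin{enumerate}
\item Choose a spanning tree, and label the nodes so that $N$ is a leaf with
neighbor $1$. Root the tree at $N$. For $i<N$, let $\pi(i)$ be the parent of $i$
and $T_i$ the subtree rooted at $i$.
\item For $i<N$, take $\lambda_i$ proportional to $N^{-\mathrm{depth}(i)}$, with
$\sum_{i<N}\lambda_i=1$. Put $\Lambda_i=\sum_{j\in T_i}\lambda_j$, so that
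$\Lambda_i\le2\lambda_i$.
\item Let $\sat(a)=Ga/\max\{G,\|a\|\}$ and $z=C(p_N-p_1)$. For $\varepsilon>0$,
put
\begin{align*}
\sigma_1&=3Gh(z), & \sigma_i&=6Gh(C(p_{\pi(i)}-p_i))\quad(1<i<N),\\
\psi&=\sat(\|z\|^{1/2}h(z)), &
\varphi_i&=\sat\Big(\frac{\varepsilon}{N\lambda_i}C(p_i-r_i)\Big)\quad(i<N).
\end{align*}
\item In \eqref{eq:free}, use
\begin{align*}
v_i&=\frac1{\lambda_i}\Big(\Lambda_i\sigma_i
-\sum_{j:\pi(j)=i}\Lambda_j\sigma_j\Big)+\varphi_i\quad(i<N),\\
v_N&=\sigma_1-\sat\Big(\frac\varepsilon NC(p_1-r_N)\Big)-\psi.
\end{align*}
\end{enumerate}

\begin{theorem}\label{th:free}
Let Assumptions \ref{as:graph}--\ref{as:f} hold. There is $\varepsilon_0>0$,
depending only on $A,B,Q,\rho,D$, such that Algorithm 2 with
$\varepsilon\le\varepsilon_0\min_i\lambda_i$ is exact and has $J\le38G$. If the
references remain in $\mathcal B$, then $p_i-\bar r\to0$ from every initial filter
state.
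\end{theorem}
\textbf{Proof}: The bound $\Lambda_i\le2\lambda_i$ gives $\|v_i\|\le19G$, so
$J\le38G$. Along a Filippov solution, a term $h(0)$ in $\sigma_i$ stands for a
vector in the unit ball, the same in both equations containing $\sigma_i$.
Differential inequalities below hold almost everywhere.

\emph{First, the nodes $i<N$ synchronize.} Let $q=\sum_{i<N}\lambda_ip_i$ and
$\varphi=\sum_{i<N}\lambda_i\varphi_i$. Telescoping gives
$\sum_{j\in T_i}\lambda_jv_j=\Lambda_i\sigma_i+\sum_{j\in T_i}\lambda_j\varphi_j$.
In particular, $\dot q=A_Kq+B(\sigma_1+\varphi)$. Put $\tilde p_i=p_i-q$ and
$\tilde y_i=C\tilde p_i$. Summation by parts on the tree yields
\begin{align*}
\sum_{i<N}\lambda_i\tilde y_i^T(v_i-\sigma_1-\varphi)
&=\sum_{1<i<N}(\tilde y_i-\tilde y_{\pi(i)})^T
\sum_{j\in T_i}\lambda_j(v_j-\sigma_1-\varphi)\\
&\le-(6G-3G-2G)\sum_{1<i<N}\Lambda_i\|\tilde y_i-\tilde y_{\pi(i)}\|.
\end{align*}
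Hence $\sum_{i<N}\lambda_i\tilde p_i^TP\tilde p_i$ decays at rate $\eta$. Let
$R=CB>0$ and $V_0=\sum_{i<N}\lambda_i\tilde y_i^TR^{-1}\tilde y_i$. Since
$\sum_{i<N}\lambda_i\tilde y_i=0$, the same inequality gives
$\dot V_0\le(c_1\|\tilde p\|-c_2)\sqrt{V_0}$ for some $c_1,c_2>0$. Thus $Cp_i=Cq$
for all $i<N$ after a finite time.

\emph{Second, the saturations become inactive.} From now on, $c$ denotes positive
constants depending only on $A,B,Q,\rho,D$. As $A_K$ is Hurwitz and
$\|v_i\|\le19G$, eventually $\|p_i\|\le c$. For small $\varepsilon_0$, the
saturations containing $\varepsilon$ are then inactive. Put $\xi=p_N-q$,
$e=q-\bar r$ and $y=Ce$. Then $z=C\xi$ and
\begin{equation}\label{eq:reduced}
\dot\xi=A_K\xi-B\delta,\qquad
\dot e=A_Ke+B(\sigma_1+\varphi-\bar g),\qquad
\delta=\psi+\varepsilon y.
\end{equation}
In particular, $\|y\|\le c$ and $\|\dot y\|\le c$. Since $z^T\psi\ge0$,
\[
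\tfrac{d}{dt}\xi^TP\xi\le-\eta\xi^TP\xi+c\varepsilon\|\xi\|,
\]
so eventually $\|\xi\|\le c\varepsilon$. Then $\psi$ is unsaturated too, with
$z=\|\psi\|\psi$ and $\|\psi\|\le c\sqrt\varepsilon$.

\emph{Third, the system \eqref{eq:reduced} converges.} Let $V=e^TPe$. From
$\psi^T\sigma_1=3G\|\psi\|$ one gets
$\varepsilon y^T\sigma_1\le3G(2\|\delta\|-\varepsilon\|y\|)$. As
$\|\varphi-\bar g\|\le2G$,
\begin{equation}\label{eq:V}
\varepsilon\dot V\le-\eta\varepsilon V-2G\varepsilon\|y\|+12G\|\delta\|.
\end{equation}
Let $\omega=z+\varepsilon^2\|y\|y$ and $W=(\omega^TR^{-1}\omega)^{1/2}$. Apply the
identity
\[
\|a\|a-\|b\|b=\tfrac12(\|a\|+\|b\|)(a-b)+\tfrac12(\|a\|-\|b\|)(a+b)
\]
with $a=\psi$ and $b=-\varepsilon y$. It gives
$\|\omega\|\le(\|\psi\|+\varepsilon\|y\|)\|\delta\|$ and
$\omega^T\delta\ge\frac12\|\omega\|\|\delta\|$. Since $\dot z=CA_K\xi-R\delta$,
\begin{equation}\label{eq:W}
\dot W\le-\tfrac12\lambda_{\min}(R)^{1/2}\|\delta\|+c\|\xi\|+c\varepsilon^2\|y\|.
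\end{equation}
This also holds almost everywhere on $\{W=0\}$, where $\delta=0$ and $\dot W=0$.

Let $\hat\xi=\xi-BR^{-1}z$ and $U=(\hat\xi^TP\hat\xi)^{1/2}$. Because
$\hat\xi^TPB=0$, one has $\frac d{dt}U^2=2\hat\xi^TPA_K\xi$. Therefore
\begin{equation}\label{eq:U}
\dot U\le-\tfrac\eta2U+c\|z\|,\qquad \|\xi\|\le c(U+\|z\|),\qquad
\|z\|=\|\psi\|^2\le c\sqrt\varepsilon\,(\|\delta\|+\varepsilon\|y\|).
\end{equation}
Set $E=\varepsilon V+k_1W+k_2U$. Choose $k_1$ and then $k_2$ large, independently
of $\varepsilon$ and of the graph. By \eqref{eq:V}--\eqref{eq:U},
\[
\dot E\le-\eta\varepsilon V-U-(2-c\sqrt\varepsilon)\|\delta\|
-(2G-c\sqrt\varepsilon)\varepsilon\|y\|.
\]
Since $W\le c\|\delta\|$, small $\varepsilon_0$ gives $\dot E\le-E/c$. Hence $e$,
$\omega$ and $\hat\xi$ tend to zero. So do $z$, $\xi$ and all $p_i-\bar r$.

If the solution starts in $\mathcal T$, the conclusions of the first two steps
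hold from time zero, with $\tilde p\equiv0$ and $E(0)=0$. The error therefore
remains zero, and the law is exact. \hfill$\square$

\begin{remark}
Algorithm 2 needs $N$ and a spanning tree at design time. Its parameter
$\varepsilon$ is exponentially small in the depth of the tree, so $z$ must be
resolved very finely. It marks the limit of Theorem \ref{th:lower}, and no
robustness to noise is claimed for it.
\end{remark}

\section{Conclusions}
For time-invariant filters with reference feedthrough, a sparse cut forces a large
discontinuity in every exact coupling, provided that $n\ge2$ or that the coupling
is continuous in the references. In these cases, on bounded-degree networks, a
network-independent switching gain is available only on expanders. Without the
feedthrough, such a gain is available on every connected graph. For fixed $\gamma$
and couplings discontinuous in the references, the order of the least gain remains
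open when $1/\iota$ grows faster than $N^{1-1/n}$. This includes scalar references
on non-expanders.

\end{document}
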